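# The Center Pair of Contrastive Vision-Language Models: Reflection, Modality Gap and a Corrected Subspace Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive vision-language models place images and texts in separate regions of a common sphere. The main theorem of Yi, Douady and Chen (2026) attributes this *modality gap* to dimension collapse. It asserts that, when the modalities lie in distinct hyperplanes, the loss of the center pair is smallest at a gap equal to the least permitted angle $\phi_{\min}$ between the hyperplanes. We ask two questions: (1) What minimizes this loss? (2) When does collapse produce a gap? One reflection gives a sharp lower bound that settles the first. It shows that **the theorem is false as stated, so no proof at full strength exists**. The same bound proves the theorem in a few lines under one added hypothesis, that the gap is at least $\phi_{\min}$. It also proves the companion theorem on cones in full. For the second question, we recover the claimed geometry without the added hypothesis, for the loss averaged over all pairs, at equal concentrations and high temperature.

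## 1. Introduction

Multimodal contrastive learning (MCL) rewards similarity between an image and its caption (Radford et al., 2021). Yet the two modalities remain apart after training (Liang et al., 2022). In the **unimodal** case, much has been learned by minimizing the large-sample limit of the loss (Wang & Isola, 2020).

Yi et al. (2026), henceforth YDC, carry this approach to the **multimodal** case. We write Y1–Y4 for their Theorems 1–4. Theorem Y2 says that confining the modalities to cones leaves the optimal gap at zero. Their main result, Theorem Y3, says that confining them to hyperplanes makes it $\phi_{\min}$. The arguments for these two statements use four auxiliary theorems and nine lemmas on Bessel functions and projections. We know of no other proofs.

In this paper, we replace that analysis with the inequality $\cosh\ge1$. Reflecting each negative sample about the center of its modality shows that **the center loss is bounded below by an increasing function of the gap alone** (Theorem 1). This proves Y2 (Corollary 1). It also proves Y3, with its constant and equality case, among configurations whose gap is at least $\phi_{\min}$ (Theorem 2).

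The restriction is necessary. The hyperplanes intersect, and both centers can approach the intersection. Consequently, **the center loss closes the gap even under dimension collapse** (Theorem 3). Finally, we show that **the loss averaged over all pairs does select the claimed geometry** when the concentrations agree and the temperature is high (Theorem 4). No result of YDC is used in our proofs.

## 2. Preliminary

Let $(x_i,y_i)_{i=1}^N$ be pairs of unit vectors in $\mathbb R^h$. Fix a temperature $\tau>0$ and put $\beta=1/\tau$. The orthogonal projection onto a subspace $\mathbb V$ is $P_V$.

**Definition 1** (MCL Loss). The loss is $\mathcal L_{\rm MCL}=\frac1N\sum_i\mathcal L^i_{\rm MCL}$, where
$$\mathcal L^i_{\rm MCL}=\log\sum_{j}e^{\beta x_i\cdot(y_j-y_i)}+\log\sum_{j}e^{\beta y_i\cdot(x_j-x_i)}.$$

**Definition 2** (vMF Distribution). Let $\mathbb V$ have dimension $d\ge2$, let $c\in\mathbb V$ be a unit vector, and let $\kappa>0$. The law $\mathrm{vMF}_{\mathbb V}(c,\kappa)$ has density $e^{\kappa c\cdot z}/Z(\kappa)$ with respect to the uniform probability measure on the unit sphere of $\mathbb V$. Rotation invariance of that measure gives
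$$\mathbb E\,e^{p\cdot z}=Z(\|\kappa c+P_Vp\|)/Z(\kappa).\tag{1}$$

Throughout, the pairs are i.i.d. copies of $(x,y)$, where $x\sim\mathrm{vMF}_{\mathbb A}(c_x,\kappa_x)$ and $y\sim\mathrm{vMF}_{\mathbb B}(c_y,\kappa_y)$. The concentrations $\kappa_x,\kappa_y$ are fixed. The **modality gap** is $\Delta_\theta=\cos^{-1}(c_x\cdot c_y)$.

**Limiting Losses.** For unit vectors $p,q$, set
$$\ell(p,q)=\log\mathbb E\,e^{\beta p\cdot(y-q)}+\log\mathbb E\,e^{\beta q\cdot(x-p)}.$$
If one pair, with index $c$, is placed at the centers, then $\mathcal L^c_{\rm MCL}-2\log N$ tends almost surely to the **center loss** $L^c=\ell(c_x,c_y)$. Likewise, $\mathcal L_{\rm MCL}-2\log N$ tends to the **averaged loss** $\bar L=\mathbb E\,\ell(x_1,y_1)$. Both limits are justified in Sec. B.5.

**Definition 3** (Subspace Constraint). Fix $h\ge3$ and $\phi_{\min}\in(0,\pi/2)$. Let $\mathbb A,\mathbb B$ be hyperplanes at an angle $\phi\in[\phi_{\min},\pi/2)$, with shared space $\mathbb C=\mathbb A\cap\mathbb B$. Thus
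$$\mathbb A=\mathbb C\oplus\mathbb Re_A,\qquad\mathbb B=\mathbb C\oplus\mathbb Re_B,\qquad e_A\cdot e_B=\cos\phi,$$
for unit vectors $e_A,e_B\perp\mathbb C$. A configuration $(\mathbb A,\mathbb B,c_x,c_y)$ is **admissible** if, in addition, $c_x,c_y\notin\mathbb C$ and $c_x\cdot c_y>0$.

These are the hypotheses of the formal version of Y3 (YDC, Sec. K.3.1). Its requirement that the samples avoid $\mathbb C$ holds almost surely.

## 3. What Minimizes the Center Loss

In this section, we state one bound for arbitrary subspaces and apply it to both constraints of YDC.

### 3.1. The Reflection Bound

Define
$$F(w)=\log\mathbb E\,e^{-\beta w(1-c_y\cdot y)}+\log\mathbb E\,e^{-\beta w(1-c_x\cdot x)}.$$
This continuous function depends only on $\beta$, the concentrations and the two dimensions. It is **strictly decreasing**, because $1-c_y\cdot y$ and $1-c_x\cdot x$ are almost surely positive.

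**Theorem 1.** *Let $\mathbb A,\mathbb B$ be any subspaces of dimension at least two, and let $w=\cos\Delta_\theta$. Then*
$$L^c\ge F(w),$$
*with equality if and only if $P_Bc_x=wc_y$ and $P_Ac_y=wc_x$.*

The proof is in Sec. B.1.

### 3.2. Constraint 1: Cones

**Corollary 1** (Y2). *If $\mathbb A=\mathbb B=\mathbb R^h$, then $L^c\ge F(1)$, with equality if and only if $\Delta_\theta=0$.*

Indeed, $L^c\ge F(w)\ge F(1)$. The second inequality is strict unless $c_x=c_y$, and in that case both are equalities.

### 3.3. Constraint 2: Subspaces

Sec. B.5 checks that the constant in Y3 equals $F(\cos\phi_{\min})$. With the original condition labels, the assertion is as follows.

**Claim Y3.** *Every admissible configuration satisfies*
$$L^c\ge F(\cos\phi_{\min}),\tag{2}$$
*with equality if and only if:*

*(A4) $c_x\perp\mathbb C$ and $c_y\perp\mathbb C$.*

*(A5) $\Delta_\theta=\phi_{\min}$.*

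The next two theorems separate the valid part of this claim from the invalid part.

**Theorem 2** (Corrected Y3). *Every admissible configuration with $\Delta_\theta\ge\phi_{\min}$ satisfies (2), with equality if and only if (A4) and (A5) hold.*

The proof is in Sec. B.2. The added hypothesis holds, for example, when either center is orthogonal to $\mathbb C$, since then $|c_x\cdot c_y|\le\cos\phi$. It does not follow from $\phi\ge\phi_{\min}$.

**Theorem 3** (Failure of Y3). *For all $h\ge3$, $\tau,\kappa_x,\kappa_y>0$ and $\phi_{\min}\in(0,\pi/2)$:*

*(i) The infimum of $L^c$ over admissible configurations is $F(1)$, which is less than $F(\cos\phi_{\min})$. It is not attained, and $\Delta_\theta\to0$ along every minimizing sequence.*

*(ii) If $(h-2)\tau\ge1-\cos\phi_{\min}$, then every gap in $(0,\phi_{\min})$ occurs in an admissible configuration violating (2). Moreover, the configuration in (A4)–(A5) is not a local minimum.*

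The proof is in Sec. B.3. In the range of (ii), which includes $\tau\ge0.01$ with $h\ge102$, the threshold on the gap in Theorem 2 cannot be lowered at all.

**Remark 1.** A counterexample can be checked by hand. Take $h=4$, so that $Z(r)=\sinh(r)/r$. Let $\tau=\kappa_x=\kappa_y=1$ and $\phi=\phi_{\min}=60^\circ$. For a unit vector $u\in\mathbb C$, put $c_x=(e_A+u)/\sqrt2$ and $c_y=(e_B+u)/\sqrt2$. By (1),
$$L^c=-\tfrac32+2\log\frac{Z(\sqrt{25/8})}{Z(1)}\approx-0.852,$$
whereas the claimed minimum is $-1+2\log\big(Z(3/2)/Z(1)\big)\approx-0.622$.

> **Conclusion 1:** Minimizing the center loss drives the gap to zero under both constraints.

## 4. How to Recover the Modality Gap

In this section, we let all pairs contribute to the loss. At high temperature, $\bar L$ mainly rewards covariance between paired samples. Variation inside $\mathbb C$ earns the full reward, while variation along $e_A,e_B$ is discounted by $\cos\phi$. A vMF law varies least along its center, so the centers should occupy the discounted directions.

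**Theorem 4.** *Let $\kappa_x=\kappa_y=\kappa$. There is $\tau_0=\tau_0(h,\kappa,\phi_{\min})$ with the following property. For $\tau\ge\tau_0$, over all admissible configurations and all joint laws with the prescribed marginals, $\bar L$ is minimized if and only if (A4), (A5) and the following condition hold:*

*(A6′) Almost surely, $P_Cx=P_Cy$ and $c_x\cdot x=c_y\cdot y$.*

The proof is in Sec. B.4. No lower bound on $\Delta_\theta$ is assumed.

> **Conclusion 2:** At equal concentrations and high temperature, the averaged loss produces both the gap $\phi_{\min}$ and alignment in the shared space.

## 5. Conclusion

A single reflection proves the cone theorem of YDC and the valid part of their subspace theorem. It also shows that the subspace theorem fails as stated. The geometry they propose can still be optimal, but in Theorem 4 it is the non-center pairs that make it so.

## References

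- Amos, D. E. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 1974.
- Baricz, Á. Turán type inequalities for modified Bessel functions. *Bull. Aust. Math. Soc.* 82, 2010.
- Chowers, R., Naparstek, O., Barzelay, U., and Weiss, Y. Is the modality gap a bug or a feature? A robustness perspective. *CVPR*, 2026. arXiv:2603.29080.
- Liang, W., Zhang, Y., Kwon, Y., Yeung, S., and Zou, J. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*, 2022.
- Mardia, K. V. and Jupp, P. E. *Directional Statistics*. Wiley, 2000.
- Nakada, R., et al. Understanding multimodal contrastive learning and incorporating unpaired data. *AISTATS*, 2023.
- Radford, A., et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
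- Yi, L., Douady, R., and Chen, C. The convergent representation of contrastive vision-language models: Geometry, modality gap and shared space alignment. *ICML*, PMLR 306, 2026. Earlier version: arXiv:2510.03268.
- Zhang, Y., Sui, E., and Yeung-Levy, S. Connect, collapse, corrupt: Learning cross-modal tasks with uni-modal data. *ICLR*, 2024.

## A. More Discussions

### A.1. Related Work

**Contrastive Limits and vMF Laws.** The model, the center loss and the target geometry are due to YDC. The large-sample limit follows Wang & Isola (2020). Identity (1) is classical (Mardia & Jupp, 2000), and symmetrization by reflection is a standard device. Nakada et al. (2023) relate contrastive learning to cross-covariance, which is the leading term in our proof of Theorem 4. Lemma 1 below is also known: part (i) is a weak form of a bound of Amos (1974), and part (ii) amounts to a Turán inequality (see Baricz, 2010). We prove it directly.

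**Modality Gap.** Zhang et al. (2024) explain the gap through collapsed directions that receive no gradient. Chowers et al. (2026) show that training reduces variance along the gap. They also exhibit training runs in which a collapsed initialization ends with no gap. Both works anticipate the role of low variance in Theorem 4. They study training dynamics, while Y3 concerns global minima under a permanent subspace constraint. We know of no earlier counterexample to Y3.

### A.2. Connections with the Arguments of YDC

**Theorem Y3.** The lower bounds in their Eqs. (182)–(183) still depend on the centers, through $\|P_Ac_y\|$ and $\|P_Bc_x\|$. Their Eq. (185) replaces both norms by $\cos\phi$, the value taken when the bounds are tight. In general the norms are at least $\cos\phi$, and the bounds decrease in these arguments. The replacement therefore raises the bounds and is invalid.

**Theorem Y4.** The formal version of Y4 assumes (A4), so it cannot supply that condition. Its assertion that each non-center pair prefers $\phi=\phi_{\min}$ also fails. Take $c_x=e_A$, $c_y=e_B$, a unit $u\in\mathbb C$, $t\in(0,1)$, and
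$$p=te_A+\sqrt{1-t^2}\,u,\qquad q=te_B+\sqrt{1-t^2}\,u.$$
As $\kappa_x=\kappa_y\to\infty$, the laws concentrate at their centers, so $\ell(p,q)\to2\beta[t(1-t)\cos\phi-(1-t^2)]$. Any fixed $\phi>\phi_{\min}$ therefore beats $\phi_{\min}$ at large concentration. The discrepancy arises in their Eq. (313), which uses $p\cdot c_y=t$ in place of $t\cos\phi$.

### A.3. Limitations

Theorem 2 assumes a gap and so does not explain its origin. Theorem 4 derives a gap, but for a different loss from that of Y3. Its threshold $\tau_0$ is not explicit, and we make no claim that it covers practical temperatures. We do not examine Y1 or the experiments of YDC.

## B. Proofs

The corrected theorem needs only Secs. B.1–B.2. The disproof of Y3 adds Step 1 of Sec. B.3. Lemma 1 is used only for Theorems 3(ii) and 4.

### B.1. Proof of Theorem 1

Write $y=Tc_y+y^\perp$ with $T=c_y\cdot y$. Then
$$c_x\cdot(y-c_y)=-w(1-T)+c_x\cdot y^\perp.$$
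The reflection $y^\perp\mapsto-y^\perp$ fixes $T$ and preserves the law of $y$. Averaging over it gives
$$\mathbb E\,e^{\beta c_x\cdot(y-c_y)}=\mathbb E\big[e^{-\beta w(1-T)}\cosh(\beta\,c_x\cdot y^\perp)\big]\ge\mathbb E\,e^{-\beta w(1-T)}.$$
Equality holds exactly when $c_x\cdot y^\perp=(P_Bc_x-wc_y)\cdot y$ vanishes almost surely. Since $y$ has positive density on the unit sphere of $\mathbb B$, this means $P_Bc_x=wc_y$. Exchange the modalities, take logarithms and add. ∎

### B.2. Proof of Theorem 2

Since $0<w\le\cos\phi_{\min}<1$, Theorem 1 gives
$$L^c\ge F(w)\ge F(\cos\phi_{\min}).$$
The second inequality is tight exactly under (A5). If the first is tight, apply $P_C$ to its equality conditions:
$$P_Cc_x=wP_Cc_y=w^2P_Cc_x.$$
Both projections therefore vanish, which is (A4). Conversely, (A4) gives $\mathbb B=\mathbb C\oplus\mathbb Rc_y$ with $c_x,c_y\perp\mathbb C$. Hence $P_Bc_x=wc_y$, and symmetrically $P_Ac_y=wc_x$. ∎

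### B.3. Proof of Theorem 3

**Step 1: The infimum.** Take $\phi=\phi_{\min}$, put $\gamma=\cos\phi$, and choose a unit $u\in\mathbb C$. For $s\in[0,1]$, let
$$c_x=\sqrt s\,e_A+\sqrt{1-s}\,u,\qquad c_y=\sqrt s\,e_B+\sqrt{1-s}\,u.$$
Here $w=1-s(1-\gamma)$, and the configuration is admissible for every $s>0$. Its loss $L^c(s)$ is continuous in $s$ by (1). Both endpoints satisfy the equality conditions of Theorem 1, so
$$L^c(0)=F(1)<F(\gamma)=L^c(1).$$
Thus (2) fails for all small $s>0$, and the infimum is at most $F(1)$.

Admissible centers are distinct, since equal centers would lie in $\mathbb C$. Hence every admissible configuration has $L^c\ge F(w)>F(1)$. The same inequality shows that $L^c\to F(1)$ forces $w\to1$. This proves (i).

**Step 2: Monotonicity along the path.** By (1), $L^c(s)$ is the sum, for $\kappa=\kappa_x$ and $\kappa=\kappa_y$, of
$$g(s)=-\beta w+\log\frac{Z(M)}{Z(\kappa)},\qquad M=\sqrt{s(\kappa+\beta\gamma)^2+(1-s)(\kappa+\beta)^2}.$$
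Differentiate, and apply Lemma 1(i) with $d=h-1$:
$$\frac{g'(s)}{\beta(1-\gamma)}=1-\frac{Z'(M)}{Z(M)}\cdot\frac{\kappa+\beta(1+\gamma)/2}{M}>1-\frac{\kappa+\beta(1+\gamma)/2}{M+(h-2)/2}.$$
The right side is nonnegative, because $M\ge\kappa+\beta\gamma$ and $h-2\ge\beta(1-\gamma)$. So $L^c(s)<L^c(1)$ for all $s\in(0,1)$. These values of $s$ realize every gap in $(0,\phi_{\min})$, which proves (ii). ∎

### B.4. Proof of Theorem 4

**Step 1: Centering.** Identify both hyperplanes isometrically with $\mathbb C\oplus\mathbb Re$, by fixing $\mathbb C$ and sending $e_A,e_B$ to $e$. Let $a,b$ be the images of the centers. With $\gamma=\cos\phi$, the cross-modal inner product becomes $x^\top Dy$, where $D=I-(1-\gamma)ee^\top$ is positive definite. Put $\xi=x-\mathbb Ex$ and $\eta=y-\mathbb Ey$, and let $(\xi',\eta')$ be an independent copy of $(\xi,\eta)$. Then
$$\bar L=-2\beta\,\mathbb E[\xi^\top D\eta]+R,$$
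$$R=\mathbb E_x\log\mathbb E_{\eta'}e^{\beta x^\top D\eta'}+\mathbb E_y\log\mathbb E_{\xi'}e^{\beta y^\top D\xi'}.$$
The term $R$ depends on $(a,b,\gamma,\beta)$ but not on the coupling. Set
$$\gamma_0=\cos\phi_{\min},\qquad\rho=\|P_Ca\|^2+\|P_Cb\|^2,\qquad\varepsilon=\gamma_0-\gamma+\rho.$$
A star denotes evaluation at $a=b=e$, $\gamma=\gamma_0$, $x=y$.

**Step 2: The leading term.** Let $W=\mathbb E[(\xi-\eta)^\top D(\xi-\eta)]\ge0$ and $S=\mathbb E\|\xi\|^2=\mathbb E\|\eta\|^2$. The number $S$ depends only on $h$ and $\kappa$. By Lemma 1(ii),
$$\mathbb E[\xi^\top D\xi]=S-(1-\gamma)(v+\delta\|P_Ca\|^2),$$
and likewise for $\eta$ and $b$. Expanding $W$ gives
$$-2\,\mathbb E[\xi^\top D\eta]=W-2S+(1-\gamma)(2v+\delta\rho).$$
With $k=\min\{2v,(1-\gamma_0)\delta\}>0$, it follows that
$$\bar L-\bar L^*\ge\beta(W+k\varepsilon)+R-R^*.\tag{3}$$

**Step 3: The remainder.** The function $R$ is smooth, and $R=\partial_\beta R=0$ at $\beta=0$. Taylor's formula gives $R=\beta^2r$ with $r$ smooth. We claim that, for some $K$,
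$$|r-r^*|\le K\varepsilon$$
on the compact set where $\|a\|=\|b\|=1$, $\gamma\in[0,\gamma_0]$, $a^\top Db\ge0$ and $\beta\in[0,1]$. On this set, $\varepsilon$ vanishes only when $\gamma=\gamma_0$ and $a=b=\pm e$.

The function $r$ is unchanged when an orthogonal map commuting with $D$ is applied to both centers. Near $(e,e)$, use the coordinates $(P_Ca,P_Cb)$. The map $2ee^\top-I$ shows that $r$ is even in these coordinates, so its gradient in them vanishes at the origin. Therefore
$$r(a,b,\gamma,\beta)=r(e,e,\gamma,\beta)+O(\rho)=r^*+O(\varepsilon),$$
uniformly in $\gamma$ and $\beta$. The map $-I$ transfers this estimate to a neighborhood of $(-e,-e)$. Outside these two neighborhoods, $\varepsilon$ is bounded away from zero and $r$ is bounded. This proves the claim.

**Step 4: Equality.** For $\tau\ge\tau_0:=\max\{1,2K/k\}$, inequality (3) gives
$$\bar L-\bar L^*\ge\beta(W+k\varepsilon/2).$$
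So $\bar L^*$ is the minimum, and attaining it requires $\varepsilon=W=0$. The condition $\varepsilon=0$ is (A4) together with (A5). Given this, $W=0$ says that $x=y$ almost surely under our identification, which is (A6′). Conversely, these conditions give the starred configuration or its negative, and both have loss $\bar L^*$. ∎

### B.5. Technical Details

**The limits.** The averages $N^{-1}\sum_je^{\beta p\cdot y_j}$ are at least $e^{-\beta}$ and are uniformly Lipschitz in the unit vector $p$. The strong law on a countable dense set thus gives almost sure uniform convergence of these averages and of their logarithms. The same holds for the $x_j$. Placing one pair at the centers changes each average by $O(1/N)$, which gives the limit $L^c$. A further use of the strong law, for $\ell(x_i,y_i)$, gives $\bar L$.

**The notation of YDC.** With $\nu=d/2-1$, the normalizer $Z(r)$ is a constant multiple of $I_\nu(r)/r^\nu$ (Mardia & Jupp, 2000). Their function $\tilde{\mathcal J}$ therefore satisfies
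$$\tilde{\mathcal J}(w,w,t;\kappa,\nu)=-\beta w+\log\frac{Z\big(\sqrt{\kappa^2+2\kappa\beta w+\beta^2t^2}\big)}{Z(\kappa)}.$$
By (1), the two terms of $L^c$ have this form with $(t,\kappa)=(\|P_Bc_x\|,\kappa_y)$ and $(\|P_Ac_y\|,\kappa_x)$. This proves the limit formulas stated in Y2 and Y3. For $w\ge0$, the two terms of $F(w)$ have this form with $t=w$. Hence the lower bounds stated in Y2 and Y3 are exactly $F(1)$ and $F(\cos\phi_{\min})$.

**Lemma 1.** *Let $z\sim\mathrm{vMF}_{\mathbb V}(c,\kappa)$ with $\dim\mathbb V=d\ge2$. Then:*

*(i) $Z'(\kappa)/Z(\kappa)<\kappa/\big(\kappa+\frac{d-1}2\big)$.*

*(ii) On $\mathbb V$, $\operatorname{Cov}(z)=vI+\delta(I-cc^\top)$, where $v,\delta>0$ depend only on $d$ and $\kappa$.*

*Proof.* The variable $T=c\cdot z$ has mean $Z'(\kappa)/Z(\kappa)$ and density proportional to $e^{\kappa t}(1-t^2)^{(d-3)/2}$. Integrating the derivative of $e^{\kappa t}(1-t^2)^{(d-1)/2}$ over $[-1,1]$ gives
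$$(d-1)\,\mathbb ET=\kappa\,\mathbb E[1-T^2].\tag{4}$$
Part (i) follows because $1-T^2<2(1-T)$ almost surely.

By symmetry about $c$, the covariance has the form in (ii), with $v=\operatorname{Var}T>0$ and $v+\delta=\mathbb E[1-T^2]/(d-1)$. Differentiating (4) in $\kappa$ gives
$$(d-1)v=\mathbb E[1-T^2]-\kappa\operatorname{Cov}(T,T^2),$$
so $(d-1)\delta=\kappa\operatorname{Cov}(T,T^2)$. Conditioning on $|T|$ turns this covariance into $\operatorname{Cov}\big(|T|\tanh(\kappa|T|),\,T^2\big)$. It is positive, since both arguments are strictly increasing functions of the nonconstant variable $|T|$. ∎
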